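# Robust Training from $k$ Coordinates per Gradient: The Optimal Error of Block Coordinate Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate geometric median descent (BGmD) makes robust training cheaper by aggregating gradients on $k$ of their $d$ coordinates. Its guarantee has an error floor that can grow like $(d/k)^2$. We determine the true price of a small block, in a stricter model where the other coordinates are never read. Suppose a fraction $\psi<1/2$ of the gradients is corrupted, and the clean covariance has largest eigenvalue at most $\lambda$ and trace at most $\tau$. Once the number of iterations $T$ exceeds a polynomial in the problem parameters, the best attainable squared gradient norm for smooth non-convex objectives is
$$\Theta\!\left(\frac{\psi}{1-2\psi}\Big(\lambda+\frac{\tau}{k\min\{k,\log T\}}\Big)\right).$$
The constants are absolute, provided that $\psi\le0.49$ or $k\min\{k,\log T\}\ge C/(1-2\psi)$. In the limit of many iterations, order $\sqrt{\tau/\lambda}\le\sqrt d$ coordinates are therefore necessary and sufficient for the dimension-free error of methods that read everything.

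## 1 Introduction

We study the minimization of a smooth, possibly non-convex function $f:\mathbb R^d\to\mathbb R$, such as the average loss on a training set. At iteration $t$, mini-batch SGD receives a matrix $G_t\in\mathbb R^{b\times d}$ whose rows are stochastic gradients, and steps against their mean. Under **gross corruption**, an adversary first replaces a fraction $\psi\in(0,1/2)$ of the rows by arbitrary vectors. No method can then drive $\|\nabla f\|^2$ to zero, and the question is how low the *error floor* can be made. Throughout,
$$\beta=1-2\psi,\qquad \kappa=\psi/\beta .$$

**Robust SGD on a block of coordinates.** Acharya et al. [1] proposed BGmD. After $G_t$ has been formed, it samples $k$ columns, takes a geometric median on them, and carries the rest forward in a memory vector. Their main theorem concerns $L$-smooth $f$ with initial gap $R_0$ and stochastic gradients of second moment at most $\sigma^2$. With exact medians, it bounds the expected squared gradient norm by
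$$O\!\left(\frac{LR_0}{T}+\frac{\sigma^2\xi^{-2}}{\beta^2}\right),\qquad k/d\le\xi\le1. \tag{1}$$

Better floors are now known. Write $\lambda\le\tau\le\sigma^2$ for bounds on the top eigenvalue and the trace of the gradient covariance. Coordinate-wise trimming gives $O(\kappa\tau)$ [2, 3]. Spectral estimators give the optimal $O(\kappa\lambda)$, but use all coordinates jointly [4–7]. Applying such an estimator separately to chunks of $k$ coordinates gives $O(\kappa\lambda d/k)$.

The last bound suggests that the price of a block is $d/k$. We show that it is smaller.

**Overview of our algorithm (BFD).** A spectral filter gives each gradient one weight, which depends on all of its entries. *Block Filtered Descent* (Algorithm 1) gives each **entry** its own weight. The weights come from $n$ steps of a walk made of two reflections, and they suppress the contribution of the trace by a factor $n^2$.

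These weights cannot be computed from $k$ entries, but they have an unbiased estimator that reads only $k$ entries. Sampling inflates the second moment of the walk by a factor $e^{O(n^2/k)}$. Averaging over iterations therefore lets us take $n^2$ of order $k\min\{k,\log T\}$. A matrix-valued memory learns both which directions to filter and which coordinates to sample.

**Contributions.**

- We prove that BFD reaches the floor $O(\kappa(\lambda+\tau/n^2))$ on smooth non-convex functions, with linear convergence under the Polyak–Łojasiewicz condition (Theorems 1 and 2). The breakdown point is $1/2$. The ratio $d/k$ appears only in the term that vanishes with $T$.
- We prove a lower bound for all methods that read $k$ entries per gradient, whatever their running time (Theorem 3).
- The bounds match, which gives the minimax error stated in the abstract (Corollary 1). To our knowledge, neither side of this dependence on $k$ was known.

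**Table 1.** Error floors, up to constants. The last two rows are under the conditions of Corollary 1.

| Method | Entries read per gradient | Error floor |
|---|---|---|
| BGmD [1] | $d$ (median on $k$) | $\sigma^2\xi^{-2}/\beta^2$ |
| Coordinate-wise trimming [2, 3] | $k$ | $\kappa\tau$ |
| Spectral estimator, one chunk at a time | $k$ | $\kappa\lambda d/k$ |
| Spectral estimator [6] | $d$ | $\kappa\lambda$ |
| **BFD (this work)** | $k$ | $\kappa\big(\lambda+\tau/(k\min\{k,\log T\})\big)$ |
| **Lower bound (this work)** | $k$ | the same |

## 2 Related Work

**Computationally tractable robust SGD.** Filtering gives dimension-free error in polynomial time [4], and in nearly linear time when combined with matrix multiplicative weights [5, 8]. Chen, Sridharan and Steurer [6] attain the optimal factor $\kappa$ for every $\psi<1/2$. Spectral aggregation is applied to training in [7, 9], and with small memory in [10]. All of these methods read entire gradients.

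Splitting the coordinates into chunks is a common way to scale spectral rules [11, 12]. Robust methods with compressed communication [13, 14] have floors governed by total gradient heterogeneity, which is a trace quantity.

**Connection to partial observation.** Learning from a few attributes per example, without corruption, is studied in [15, 16]. Sampling coordinates according to the squared entries of a direction comes from [16, 17]. Hu and Reingold [18] study robust mean estimation with missing entries that the learner does not choose.

The closest analogue of our rate arises in learning a population of coin biases from $k$ tosses of each of $N$ coins. There the optimal Wasserstein error passes from $1/\sqrt{k\log N}$ to $1/k$ as $N$ grows [19, 20]. Our lower bound uses the moment-matching method of that literature; see also [21].

**Connection to quantum mean estimation.** Kothari and O'Donnell [22] estimate a scalar mean to accuracy $1/n$, in units of standard deviation, with $O(n)$ quantum queries.

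*Remark 1.* When the matrix $W$ of Section 4 has rank one, our walk is their unitary, and our test vector $(1,y)$ is theirs. We extend the walk to vector values, extract entrywise weights that control arbitrary outliers, and simulate it without bias by classical sampling. That a short quantum computation is a low-degree function of its input is the idea behind the polynomial method [23]. Our algorithm is entirely classical.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle A,A'\rangle=\operatorname{tr}(AA')$ for symmetric matrices, and $\circ$ for the entrywise product.

**Assumption 1 (Stochastic oracle).** Given the past, the clean batch $z^1,\dots,z^b$ at a point $x$ has a law that depends only on $x$. It satisfies $\frac1b\sum_i\mathbb E z^i=\nabla f(x)$, and
$$\Sigma(x):=\frac1b\sum_i\mathbb E\,(z^i-\nabla f(x))(z^i-\nabla f(x))^\top\preceq\lambda I,\qquad \operatorname{tr}\Sigma(x)\le\tau .$$

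The rows need not be independent or identically distributed. Without loss of generality $0<\lambda\le\tau\le d\lambda$. The oracle of [1] is covered with $\lambda=\tau=\sigma^2$, by taking $z^i=\nabla f(x)$ in the slots of permanently corrupt samples.

**Definition 1 (Gross corruption).** The adversary sees the clean batch and the entire past, including the state of the algorithm and its earlier coins. It replaces some rows by arbitrary vectors, which produces $G_t$. Conditionally on the earlier iterations, the expected number of replaced rows is at most $\psi b$.

This includes a hard cap of $\psi b$ rows per batch, Huber contamination, and uniform sampling from a training set of which a fraction $\psi$ has been replaced.

**Definition 2 ($k$-block method).** After $G_t$ is fixed, the method draws at most $k\le d$ columns and reads only those.

Corruption precedes block selection, as it does in [1].

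**Assumption 2 (Smoothness).** $\nabla f$ is $L$-Lipschitz and $f(x_0)-f^*\le R_0$, where $f^*=\inf f$.

**Assumption 3 (Polyak–Łojasiewicz condition, PLC).** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.

Assumption 3 is used only in Theorem 2. The algorithm knows $\psi,\lambda,\tau,L,R_0$, the horizon $T$, and a failure probability $\delta$.

## 4 Block Filtered Descent (BFD)

Let $C_0$ be a sufficiently large absolute constant. A positive integer *depth* $n$ is **admissible** if
$$n=1\qquad\text{or}\qquad C_0/\beta\le n^2\le k^2/16 .$$
Fix an admissible $n$ and an integer $M\ge(d/k)^2$. Set
$$\varepsilon^2=C_0\kappa(\lambda+\tau/n^2),\qquad B=e^{32n^2/k},\qquad \ell=\lceil18\log(2T/\delta)\rceil,\qquad \rho=10^{-3}.$$
An *iteration* consumes one batch. An *epoch* is a run of iterations at a fixed point $x$.

> **Algorithm 1: BFD.** Start at $x=x_0$. In each epoch:
>
> 1. If $n=1$, let $c$ be the coordinate-wise trimmed estimate of Appendix H.
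> 2. If $n>1$, set $c=0$ and $D=\sqrt{2LR_0}$. While $D>\varepsilon$, set $c\leftarrow\mathrm{Refine}(c,D)$ and $D\leftarrow(1-\rho^2/16)D$.
> 3. If $\|c\|\ge2\varepsilon$, set $x\leftarrow x-c/L$.

The rest of this section builds Refine, so assume $n>1$.

**Entrywise weights.** Fix a scale $s>0$ and a matrix $W\succeq0$ of trace one, and let $p_j=W_{jj}$. Let $\mathcal H$ be the space of functions $\phi=(\phi^0,\phi^1)$ from $\{j:p_j>0\}$ to $\mathbb R\times\mathbb R^d$, with
$$\|\phi\|_p^2=\sum_jp_j\|\phi(j)\|^2 .$$
Write $E_p\phi=\sum_jp_j\phi(j)$, and let $\mathbf 1$ be the constant function $(1,0)$.

For a row $v\in\mathbb R^d$, define $y_j=v_j\,(W^{1/2})_{:,j}/(nsp_j)\in\mathbb R^d$. Then
$$E_py=\frac{W^{1/2}v}{ns},\qquad p_j\|y_j\|^2=\frac{v_j^2}{n^2s^2}. \tag{2}$$
We use two orthogonal projections on $\mathcal H$:

- $\Pi_1$ projects each $\phi(j)$ onto the line through $(1,y_j)$.
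- $\Pi_2\phi=(E_p\phi^0,\ \phi^1-E_p\phi^1)$.

Let $S_i=2\Pi_i-I$ and $U=S_2S_1$. Note that $S_2\phi=J(2E_p\phi-\phi)$, where $J=\operatorname{diag}(1,-I_d)$. The weights $a_j$ of the row $v$ are defined by
$$\Big(\Pi_1\,\frac1n\sum_{l=0}^{n-1}U^l\mathbf 1\Big)(j)=a_j\,(1,y_j). \tag{3}$$
For $W\succ0$, put
$$\alpha=E_pa,\qquad F(v)=a\circ v,\qquad \Gamma(v)=\frac{F(v)F(v)^\top}{s^2}+n^2\operatorname{diag}\big((a_j-\alpha)^2\big).$$
Here $F(v)$ is the filtered row. The matrix $\Gamma(v)$ records its direction and the unevenness of its weights.

**Lemma 1 (Weights).** Let $W\succ0$ and $\zeta(v)=\min\{1,(\sqrt{v^\top Wv}+\|v\|/n)/s\}$. For every $v\in\mathbb R^d$,
$$\langle W,\Gamma(v)\rangle\le\zeta(v)^2,\qquad |1-\alpha|\le3\zeta(v),\qquad |\alpha|\le1,$$
$$\|F(v)\|\le ns,\qquad \|\Gamma(v)\|\le5n^4 .$$

**Block selection strategy.** Let $m=\lfloor k/(4n)\rfloor$ and $k_0=\lfloor k/4\rfloor$. The *sampled walk* is
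$$\hat\phi_0=\mathbf 1,\qquad \hat\phi_l=J\big(2\hat E_lS_1\hat\phi_{l-1}-S_1\hat\phi_{l-1}\big), \tag{4}$$
where $\hat E_l$ averages over $m$ fresh independent indices drawn from $p$. The value $\hat\phi_l(j)$ depends on $v$ only through $v_j$ and the sampled entries.

> **Algorithm 2: Block estimates for $(W,s)$.** All rows of the batch share the random indices.
>
> 1. Run (4) for $n-1$ steps. Define $\hat a$ by (3) with $\hat\phi_l$ in place of $U^l\mathbf 1$.
> 2. Draw $j_0\sim p$ and a uniform set $\mathcal I\subseteq[d]$ of size $k_0$. Put $\hat r_j=\hat a_j-\hat a_{j_0}$ and $\hat F=\frac d{k_0}1_{\mathcal I}\circ\hat a\circ v$.
> 3. Repeat steps 1 and 2 independently to obtain $\hat r'$ and $\hat F'$.
> 4. Return $\hat F$ and
> $$\hat\Gamma=\frac{\hat F\hat F'^\top+\hat F'\hat F^\top}{2s^2}+\frac{n^2d}{k_0}\operatorname{diag}(1_{\mathcal I}\circ\hat r\circ\hat r').$$

**Lemma 2 (Block estimates).** Fix $v$. For $l\le n$ we have $\mathbb E\hat\phi_l=U^l\mathbf 1$ and $\mathbb E\|\hat\phi_l\|_p^2\le B$. If $W\succ0$, Algorithm 2 reads at most $k$ entries, and
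$$\mathbb E\hat F=F(v),\qquad \mathbb E\|\hat F\|^2\le8(d/k)n^2s^2B,$$
$$\mathbb E\hat\Gamma=\Gamma(v),\qquad \mathbb E\hat\Gamma^2\preceq2176\,(d/k)^2n^8B^2I .$$

**The memory mechanism.** We choose $W$ by matrix multiplicative weights, as in [5, 8]. Since we control only second moments of the estimates, we pass them through the soft truncation of Catoni and Minsker [24, 25],
$$\operatorname{soft}(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2),$$
applied to eigenvalues. Let
$$V=5000n^8B^2,\qquad \eta=\psi/(2V),\qquad N=\lceil8V\log(2d)/\psi^2\rceil .$$

> **Algorithm 3: Filter$(c,s)$.** Set $Y_0=0$. For rounds $r=1,\dots,N$:
>
> 1. Set $W_r=e^{Y_{r-1}}/\operatorname{tr}e^{Y_{r-1}}$.
> 2. For $M$ iterations, apply Algorithm 2 with $(W_r,s)$ to the rows minus $c$. Let $\hat F_r$ and $\hat\Gamma_r$ be the averages over these rows and iterations.
> 3. Set $Y_r=Y_{r-1}+\operatorname{soft}(\eta\hat\Gamma_r)$.
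>
> Return $\hat\Delta=\frac1N\sum_r\hat F_r$ and $\bar W=\frac1N\sum_rW_r$.

**Refining the estimate.** For small $\psi$, the vector $\hat\Delta$ estimates $\nabla f(x)-c$. For larger $\psi$, the leading eigenvectors of $\bar W$ contain a useful direction, and we locate the gradient along it by a tournament.

For a unit vector $u$ and numbers $\gamma<\gamma'$, a *comparison* uses $W=uu^\top$, $s=2(\gamma'-\gamma)/\pi$, and the rows minus $(c+\gamma u)$. In each of $\lceil12B/\beta^2\rceil$ iterations, it runs (4) for $n$ steps and evaluates $\hat\phi_n^0(j_0)$ at a fresh $j_0\sim p$. This reads at most $nm+1\le k$ columns. If the average over rows and iterations is positive, $\gamma$ wins. Otherwise $\gamma'$ wins.

Given $D$, put
$$\Lambda=\lambda+\frac{\tau+D^2}{n^2},\qquad h=\frac{\rho D}{8},\qquad h'=\frac{h\sqrt\beta}{60}.$$

> **Algorithm 4: Refine$(c,D)$.**
>
> *If $\psi\le10^{-5}$:* Run Filter $\ell$ times with $s^2=2(\Lambda+D^2)/\psi$. Return $c$ plus the central point (Fact 2) of the outputs $\hat\Delta$.
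>
> *If $\psi>10^{-5}$:*
>
> 1. Run Filter $\ell$ times with $s=D/40$. From an orthonormal eigenbasis of each $\bar W$, collect the vectors with eigenvalue at least $\rho^2$.
> 2. Place $\lceil2D/h'\rceil+1$ equally spaced points on $[-D,D]$. For each collected $u$, compare every pair of points at distance at least $h$, by a majority of $\ell$ comparisons. Let $\gamma_u$ be an undefeated point, or $0$ if there is none.
> 3. Return $c+\gamma_uu$ for the $u$ that maximizes $|\gamma_u|$. If nothing was collected, return $c$.

## 5 Computational Complexity Analysis

We count operations on real numbers, and charge $O(d^3)$ for an eigendecomposition. The notation $\tilde O$ hides powers of $\log(2dT/\delta)$ and $\log(2+LR_0/\varepsilon^2)$.

**Lemma 3 (Cost).** BFD is a $k$-block method. An epoch takes at most $H$ iterations, where
$$H=\tilde O\Big(\frac{d}{k\,\psi^2\beta^2}\Big)\ \text{ if }n=1,\qquad H=\tilde O\Big(\frac{M\,n^8\,e^{64n^2/k}}{\psi^2}\Big)\ \text{ if }n>1 .$$
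The amortized arithmetic per iteration is $\tilde O(bk)$ if $n=1$, and $\tilde O(bk^3+d^3/M)$ if $n>1$.

We pad every epoch to exactly $H$ iterations. With $M=\lceil(d/k)^2\rceil$, the epoch length depends on $d$ only through $d/k$ and logarithms. With $M=d^3$, the arithmetic per iteration depends on $d$ only through logarithms.

## 6 Convergence Guarantees of BFD

Let $x_t$ be the point held at iteration $t$.

**Theorem 1 (Smooth non-convex).** Suppose Assumptions 1 and 2 hold, with corruption as in Definition 1. For every admissible $n$, with probability at least $1-\delta$,
$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\le\frac{2LR_0H}{T}+9C_0\,\frac{\psi}{1-2\psi}\Big(\lambda+\frac{\tau}{n^2}\Big).$$

**Theorem 2 (Non-convex under PLC).** If Assumption 3 also holds, then with probability at least $1-\delta$,
$$f(x_T)-f^*\le\Big(1-\frac\mu L\Big)^{\lfloor T/H\rfloor}R_0+\frac{9C_0}{2\mu}\,\frac{\psi}{1-2\psi}\Big(\lambda+\frac{\tau}{n^2}\Big).$$

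By quadratic growth [26], the squared distance from $x_T$ to the solution set is at most $2/\mu$ times this bound.

**Theorem 3 (Lower bound).** Let $LR_0\ge\kappa\tau$ and $q=\min\{k,\lceil\log_2(30bT)\rceil\}$. Consider any algorithm that uses $T$ batches and reads at most $k$ entries of each row. It may choose them adaptively and separately for each row. There is a strongly convex quadratic instance of Assumptions 1 and 2 and Definition 1 on which its output satisfies
$$\|\nabla f(\hat x)\|^2\ge\kappa\max\Big\{\lambda,\frac{\tau}{192\,kq}\Big\}$$
with probability at least $0.45$.

If $b\ge8\log(20T)/(\psi\beta^2)$, one third of this bound holds with probability at least $0.4$ against an adversary that never replaces more than $\psi b$ rows of a batch.

Call the *minimax error* the infimum of the bounds on $\|\nabla f(\hat x)\|^2$ that some $k$-block method meets with probability $2/3$ on every instance.

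**Corollary 1 (Optimal error).** There is an absolute constant $C$ such that the following holds. Let $K=k\min\{k,\log T\}$. Suppose that $\psi\le0.49$ or $K\ge C/\beta$, and that
$$LR_0\ge\kappa\tau,\qquad T\ge\Big(\frac{2bd\,(1+LR_0/\lambda)}{\psi\beta}\Big)^{C}.$$
Then the minimax error is $\Theta(\kappa(\lambda+\tau/K))$, and BFD attains it.

For example, take $\tau=d\lambda$, $k=\sqrt d$ and constant $\psi$. Trimming gives a floor of order $d\lambda$, and chunking gives $\sqrt d\,\lambda$. The floor of BFD decreases to order $\lambda$ as $T$ grows. Theorem 3 shows that the logarithmic speed of this decrease is unavoidable.

*Remark 2.* The block must be drawn after the corruption. In the quadratic instance of Appendix J, let the entries of $X$ be independent, equal to $\sqrt{k\tau/(d\psi)}$ with probability $\psi/k$ and zero otherwise. Then $\|\mathbb EX\|^2=\psi\tau/k$. An adversary who knows the block can afford to zero every $X$ that is nonzero on it. The algorithm cannot tell this from $X\equiv0$, so announced blocks incur error $\Omega(\psi\tau/k)$ for every $T$.

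### 6.1 Proof Outline

Fix the point $x$ of an epoch and write $\Delta=\nabla f(x)-c$. Each statement below holds conditionally on everything that precedes the call in question.

In Filter, let $\Gamma_r$ be the expectation of $\hat\Gamma_r$ given the start of round $r$, and let $\bar\Gamma=\frac1N\sum_r\Gamma_r$. Lemma 1 controls $\Gamma_r$ only against $W_r$. The memory turns this into control in all directions.

**Lemma 4 (Bounding the memory).** $\displaystyle \mathbb E\|\bar\Gamma\|\le\frac1N\sum_r\mathbb E\langle W_r,\Gamma_r\rangle+\psi$.

The rank-one part of $\Gamma$ then limits the pull of the outliers. The diagonal part limits the bias that uneven weights cause on clean rows.

**Lemma 5 (Output of the filter).** Suppose $\|\Delta\|\le D$ and $D\ge\varepsilon$, and take $s$ as in Algorithm 4.

(a) If $\psi\le10^{-5}$, then $\|\hat\Delta-\Delta\|\le D/6$ with probability at least $2/3$.

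(b) If $\psi>10^{-5}$ and $\|\Delta\|\ge D/2$, then with probability at least $1/2$ some vector $u$ collected from $\bar W$ has $|\langle u,\Delta\rangle|\ge\rho D$.

**Lemma 6 (Comparisons).** Suppose $\|\Delta\|\le D$, $D\ge\varepsilon$ and $\psi>10^{-5}$. Let $\gamma,\gamma'\in[-D,D]$ with $\gamma'-\gamma\ge h$. If one of them is within $h'$ of $\langle u,\Delta\rangle$, it wins a comparison with probability at least $2/3$.

Together, these lemmas show that Refine shrinks the error bound $D$ by a constant factor.

**Lemma 7 (Gradient estimate).** With probability at least $1-\delta$, every epoch that is completed by time $T$ and has $\|\nabla f(x)\|^2\le2LR_0$ ends with $\|c-\nabla f(x)\|\le\varepsilon$.

Theorems 1 and 2 then follow from the descent inequality.

## 7 Conclusion

Reading $k$ coordinates of each gradient adds $\kappa\tau/(k\min\{k,\log T\})$ to the optimal error of robust training. Entrywise weights with unbiased block estimates attain this, and under the conditions of Corollary 1 no method does better.

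## 8 Limitation

Our optimality claim concerns the error floor. The vanishing term in Theorem 1 exceeds that of (1) by the factor $H$, whose polynomial part we have not optimized. For $n>1$, BFD stores a $d\times d$ matrix. Our constants are large, and we report no experiments.

When $\psi$ is so close to $1/2$ that $K<C/\beta$, we prove only the floor $O(\kappa\tau)$. This is within a factor $O(1/\beta)$ of the lower bound.

---

# Appendix: Missing Proofs

## A Useful Facts

**Fact 1 (Trace inequalities; see [27, Sections 2 and 3]).** For symmetric $A,Z$ we have $\operatorname{tr}e^{A+Z}\le\operatorname{tr}(e^Ae^Z)$ (Golden–Thompson). If $A$ is fixed and $Z$ is random, then $\mathbb E\operatorname{tr}e^{A+Z}\le\operatorname{tr}\exp(A+\log\mathbb Ee^Z)$ (a consequence of Lieb's theorem). Also, $\operatorname{tr}\exp$ is monotone in the semidefinite order.

**Fact 2 (Amplification; cf. [28]).** Suppose each of $\ell$ trials succeeds with probability at least $2/3$ given the earlier ones. By the Azuma–Hoeffding inequality, more than half succeed except with probability $e^{-\ell/18}$.

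The *central point* of a list is a member around which the smallest ball contains more than half of the list. If more than half of the list lies within $R$ of a target, the central point lies within $3R$ of it. Indeed, its ball has radius at most $2R$ and contains one of those points.

**Fact 3 (Markov brothers' inequality).** A polynomial $P$ of degree at most $q$ with $|P|\le1$ on $[0,A]$ has $|P'|\le2q^2/A$ there.

## B Proof of Lemma 1

Let $\phi_*=(1,y)$. Since $S_1\phi_*=\phi_*$, we have $U\phi_*=(1,y-2E_py)$. The map $U$ is orthogonal, so $\|U^l\phi_*-\phi_*\|_p\le2l\|E_py\|$. By (2), $\|\phi_*-\mathbf 1\|_p=\|v\|/(ns)$. Hence for $l\le n$,
$$\|U^l\mathbf 1-\mathbf 1\|_p\le\min\Big\{2,\ \frac{2\sqrt{v^\top Wv}}{s}+\frac{2\|v\|}{ns}\Big\}=2\zeta(v). \tag{5}$$

Let $\bar\phi=\frac1n\sum_{l<n}U^l\mathbf 1$. By (3),
$$(I-\Pi_2)\Pi_1\bar\phi=(a-\alpha,\ E_p[ay]),\qquad E_p[ay]=\frac{W^{1/2}F(v)}{ns}.$$
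The squared norm of this function is $\langle W,\Gamma(v)\rangle/n^2$. Moreover,
$$(I-\Pi_2)\Pi_1=(I-\Pi_2)(\Pi_1-\Pi_2),\qquad 2S_2(\Pi_1-\Pi_2)=U-I .$$
Therefore
$$\frac{\sqrt{\langle W,\Gamma(v)\rangle}}{n}\le\frac12\|(U-I)\bar\phi\|_p=\frac{\|U^n\mathbf 1-\mathbf 1\|_p}{2n}\le\frac{\zeta(v)}n .$$

Next, $\alpha=\langle\mathbf 1,\Pi_1\bar\phi\rangle_p$ and $\|\bar\phi\|_p\le1$, so $|\alpha|\le1$. The range of $\Pi_1$ contains $0$ and $\phi_*$, so $\|\Pi_1\mathbf 1-\mathbf 1\|_p\le\zeta(v)$. With (5), this gives
$$|1-\alpha|\le\|\bar\phi-\mathbf 1\|_p+\|\Pi_1\mathbf 1-\mathbf 1\|_p\le3\zeta(v).$$
By (2),
$$\|F(v)\|^2=n^2s^2\sum_jp_ja_j^2\|y_j\|^2\le n^2s^2\|\Pi_1\bar\phi\|_p^2\le n^2s^2. \tag{6}$$

Finally, $\|(U\phi)(j)\|\le\|\phi(j)\|+2\|\phi\|_p$ for every $\phi$. Thus $|a_j|\le\|\bar\phi(j)\|\le2n-1$, and $\|\Gamma(v)\|\le n^2+4n^4\le5n^4$. ∎

## C Proof of Lemma 2

Rewrite (4) as
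$$\hat\phi_l=U\hat\phi_{l-1}+2J(\hat E_l-E_p)S_1\hat\phi_{l-1}.$$
Given $\hat\phi_{l-1}$, the last term is a constant function with mean zero and second moment at most $4\|\hat\phi_{l-1}\|_p^2/m$. Hence $\mathbb E\hat\phi_l=U^l\mathbf 1$. Since $m\ge k/(8n)$,
$$\mathbb E\|\hat\phi_l\|_p^2\le(1+4/m)^l\le B .$$

Algorithm 2 reads at most $2((n-1)m+1+k_0)\le k$ entries. The weights $\hat a$ are linear in the sampled walk, so $\mathbb E\hat F=F(v)$ and $\mathbb E\hat r_j=a_j-\alpha$. Independence of the two copies, and of $\mathcal I$, gives $\mathbb E\hat\Gamma=\Gamma(v)$.

The computation in (6) gives $\mathbb E\|\hat F\|^2\le(d/k_0)n^2s^2B$, and $k_0\ge k/8$. So the first term of $\hat\Gamma$ has expected squared Frobenius norm at most $(d/k_0)^2n^4B^2$.

By (4),
$$\|\hat\phi_l(j)\|\le1+2\sum_{i\le l}\|\hat E_iS_1\hat\phi_{i-1}\|.$$
Each summand has second moment at most $B$. Thus $\mathbb E\hat a_j^2\le(2n-1)^2B$. Also $\mathbb E\hat a_{j_0}^2\le B$, so $\mathbb E\hat r_j^2\le4n^2B$. Each diagonal entry of the second term of $\hat\Gamma$ therefore has second moment at most $16(d/k_0)n^8B^2$.

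The inequality $(A+A')^2\preceq2A^2+2A'^2$ now gives $\mathbb E\hat\Gamma^2\preceq34(8d/k)^2n^8B^2I$. ∎

## D Proof of Lemma 3

For $n=1$, the bounds follow from the description in Appendix H and linear-time selection.

For $n>1$, an epoch calls Refine $O(\log(2+LR_0/\varepsilon^2))$ times. Each call spends $\ell MN$ iterations in Filter. It collects at most $\ell/\rho^2$ vectors, and each has $O(1/\beta)$ pairs of grid points. The comparisons thus take $O(\ell^2B/\beta^3)=O(\ell^2Bn^6)$ iterations. This gives the bound on $H$.

All second components in (4) that we evaluate lie in the span of the columns $(W^{1/2})_{:,j}$ with $j$ in the block. The Gram matrix of these columns is a submatrix of $W$. Working with coefficient vectors, one step costs $O(k^2)$ per row, so an iteration costs $\tilde O(bk^3)$. Updating $Y_r$ and $W_r$ costs $O(d^3)$ once every $M$ iterations. ∎

## E Proof of Lemma 4

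**Second moments.** The block is drawn after the batch is fixed. So the errors $\hat\Gamma-\Gamma(v)$, averaged over a batch, are martingale differences in the iteration index. The same holds for $\hat F-F(v)$. Lemmas 1 and 2, operator convexity of the square, and $M\ge(d/k)^2$ give, conditionally on the start of round $r$,
$$\mathbb E\hat\Gamma_r^2\preceq(50n^8+4352n^8B^2)I\preceq VI,\qquad \mathbb E\|\hat F_r\|^2\le18n^2s^2B\le Vs^2. \tag{7}$$

Let $Z_r=\operatorname{soft}(\eta\hat\Gamma_r)$. The scalar inequalities $e^{\pm\operatorname{soft}(x)}\le1\pm x+x^2/2$ give
$$e^{\pm Z_r}\preceq I\pm\eta\hat\Gamma_r+\eta^2\hat\Gamma_r^2/2 .$$

**Upper bound on the memory.** By Golden–Thompson,
$$\log\operatorname{tr}e^{Y_r}\le\log\operatorname{tr}e^{Y_{r-1}}+\eta\langle W_r,\hat\Gamma_r\rangle+\tfrac{\eta^2}2\langle W_r,\hat\Gamma_r^2\rangle .$$
Summing over $r$ and taking expectations,
$$\mathbb E\lambda_{\max}(Y_N)\le\log d+\eta\sum_r\mathbb E\langle W_r,\Gamma_r\rangle+\eta^2NV/2. \tag{8}$$

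**The memory tracks $\bar\Gamma$.** Since $\log A\preceq A-I$, conditionally on the start of round $r$ we have
$$\log\mathbb Ee^{-Z_r}\preceq-\eta\Gamma_r+\eta^2VI/2 .$$
Applying Fact 1 one round at a time gives $\mathbb E\operatorname{tr}\exp(\eta N\bar\Gamma-Y_N)\le d\,e^{\eta^2NV/2}$. By Jensen's inequality,
$$\mathbb E\lambda_{\max}(\eta N\bar\Gamma-Y_N)\le\log d+\eta^2NV/2. \tag{9}$$

Add (8) and (9) and divide by $\eta N$. The claim follows because $\bar\Gamma\succeq0$ and $2\log d/(\eta N)+\eta V\le\psi$. ∎

## F Proof of Lemma 5

From $D\ge\varepsilon$ and $n^2\ge C_0/\beta$ we get $\kappa\Lambda\le2D^2/C_0$. For large enough $C_0$, it follows that
$$\psi\Lambda\le10^{-5}D^2,\qquad\text{and}\qquad \Lambda\le h'^2\le10^{-6}D^2\ \text{ if }\psi>10^{-5}. \tag{10}$$

For a row, let $v$ be its received value minus $c$, and let $z$ be its clean value minus $c$. Let $\iota$ indicate that the row was replaced.

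Define an averaging operator $\mathsf E$ as follows. Take the conditional expectation given the start of the row's round, and then average over all rows, iterations and rounds. Then $\bar\Gamma=\mathsf E\,\Gamma(v)$, and almost surely
$$\mathsf E\iota\le\psi,\qquad \mathsf Ez=\Delta,\qquad \mathsf E(z-\Delta)(z-\Delta)^\top\preceq\lambda I,\qquad \mathsf E\|z\|^2\le\tau+D^2 .$$
These relations hold within each round, where $W_r$ is fixed. Hence
$$\nu:=\mathsf E\,\zeta(z)^2\le\frac{2(\Lambda+\Delta^\top\bar W\Delta)}{s^2}. \tag{11}$$

We use two consequences of the Cauchy–Schwarz inequality. First, $\mathsf E\,F(v)F(v)^\top\preceq s^2\bar\Gamma$, so any indicator $\chi$ satisfies
$$\|\mathsf E[\chi F(v)]\|\le s\sqrt{\mathsf E\chi\cdot\|\bar\Gamma\|}. \tag{12}$$
Second, $n^2\,\mathsf E(a_j-\alpha)^2\le\bar\Gamma_{jj}\le\|\bar\Gamma\|$ for every $j$, so
$$\big\|\mathsf E[(1-\iota)(a-\alpha)\circ z]\big\|^2\le\sum_j\mathsf E(a_j-\alpha)^2\;\mathsf Ez_j^2\le\|\bar\Gamma\|\,\Lambda. \tag{13}$$

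**(a)** Here $\Lambda+D^2=\psi s^2/2$, so (11) gives $\nu\le\psi$. By Lemma 1, $\frac1N\sum_r\langle W_r,\Gamma_r\rangle\le\psi+\nu$. Lemma 4 then gives $\mathbb E\|\bar\Gamma\|\le3\psi$. Decompose
$$\mathsf EF(v)-\Delta=\mathsf E[\iota F(v)]+\mathsf E\big[((1-\iota)\alpha-1)z\big]+\mathsf E[(1-\iota)(a-\alpha)\circ z].$$

- By (12), the first term has expected norm at most $\sqrt3\,\psi s$.
- By Lemma 1, $\mathsf E((1-\iota)\alpha-1)^2\le\psi+9\nu\le10\psi$. So the second term has norm at most $\sqrt{10\psi(\lambda+D^2)}\le\sqrt5\,\psi s$.
- By (13), the third term has expected norm at most $\sqrt{3/2}\,\psi s$.

The difference $\hat\Delta-\mathsf EF(v)$ is an average of $N$ martingale differences. By (7), its expected norm is at most $s\sqrt{V/N}\le\psi s/2$. Using (10),
$$\mathbb E\|\hat\Delta-\Delta\|\le6\psi s=6\sqrt{2\psi(\Lambda+D^2)}\le D/18 .$$
Markov's inequality proves (a).

**(b)** Since $\zeta\le1$, Lemmas 1 and 4 give $\mathbb E\|\bar\Gamma\|\le3/2$. So $\|\bar\Gamma\|\le4$ with probability at least $1/2$. Assume this event, and let $\bar\alpha=\mathsf E[(1-\iota)\alpha]$. Then
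$$\bar\alpha\Delta=\mathsf E[(1-\iota)F(v)]-\mathsf E[(1-\iota)\alpha(z-\Delta)]-\mathsf E[(1-\iota)(a-\alpha)\circ z].$$
By (12), $|\alpha|\le1$ and (13), the right side has norm at most $2s+\sqrt\lambda+2\sqrt\Lambda$. By (10), this is at most $D/16$. Hence $\bar\alpha\le1/8$.

Lemma 1 gives $\bar\alpha\ge1/2-3\sqrt\nu$, so $\nu\ge1/64$. By (11) and (10),
$$\Delta^\top\bar W\Delta\ge s^2/128-\Lambda\ge2\rho^2D^2 .$$
Eigenvalues below $\rho^2$ contribute at most $\rho^2D^2$ to the left side. The other eigenvalues sum to at most one. So one of their eigenvectors has $\langle u,\Delta\rangle^2\ge\rho^2D^2$. ∎

## G Proof of Lemma 6

**The walk as a rotation.** With $W=uu^\top$, the walk takes values in $\mathbb R\times\mathbb Ru$. Identify this plane with $\mathbb C$, and $y_j$ with the real number $v_j/(nsu_j)$. Then
$$U\phi=(2E_p-I)\Big[\frac{1-iy}{1+iy}\,\phi\Big],$$
which is complex-linear and unitary.

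Put $\bar y=E_py$, $\omega=\pi/(\gamma'-\gamma)$ and $\theta=2n\bar y=\omega\langle u,v\rangle$. By (2), $\|y\|_p\le\omega\|v\|/(2n)$.

For $\phi_*=1+iy$ we have $U\phi_*=\phi_*-2i\bar y$. Hence
$$\|U\phi_*-e^{-2i\bar y}\phi_*\|_p\le|1-2i\bar y-e^{-2i\bar y}|+|1-e^{-2i\bar y}|\,\|y\|_p\le4|\bar y|\,\|y\|_p .$$
Iterate $n$ times and use $\|\phi_*-\mathbf 1\|_p=\|y\|_p$. This gives
$$\|U^n\mathbf 1-e^{-i\theta}\mathbf 1\|_p\le(2+2|\theta|)\|y\|_p. \tag{14}$$

**The statistic.** Let $\theta_0=0$ if $\gamma$ is the point near $\langle u,\Delta\rangle$, and $\theta_0=\pi$ if $\gamma'$ is. Define
$$\chi(v)=\cos\theta_0\cdot\operatorname{Re}E_p[U^n\mathbf 1]\in[-1,1].$$
We have
$$\|U^n\mathbf 1-e^{-i\theta_0}\mathbf 1\|_p\le3|\theta-\theta_0|+9\|y\|_p .$$
This follows from (14) when $\|y\|_p\le1$, and is trivial otherwise. Therefore
$$1-\chi(v)=\tfrac12\|U^n\mathbf 1-e^{-i\theta_0}\mathbf 1\|_p^2\le9(\theta-\theta_0)^2+81\|y\|_p^2 .$$

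Average this over a clean batch and take expectations. Since $\|\Delta-\gamma u\|\le2D$, the result is at most
$$9\omega^2(\lambda+h'^2)+81\omega^2\,\frac{\tau+4D^2}{4n^2}\le81\omega^2(\Lambda+h'^2)\le\frac{162\pi^2h'^2}{h^2}\le\frac\beta2 .$$
Here we used (10). Replacing a row lowers its value of $\chi$ by at most $2$. So, given the past, the batch average of $\chi$ has expectation at least $1-\beta/2-2\psi=\beta/2$.

By Lemma 2, $\cos\theta_0\cdot\hat\phi_n^0(j_0)$ is unbiased for $\chi(v)$ and has second moment at most $B$. Apply Chebyshev's inequality to the martingale formed by the $\lceil12B/\beta^2\rceil$ batch averages. The overall average fails to have the correct sign with probability at most $1/3$. ∎

## H Proof of Lemma 7

Each group of $\ell$ repetitions below fails with conditional probability at most $e^{-\ell/18}\le\delta/T$, provided its hypotheses hold. At most $T$ groups begin before time $T$. We may therefore assume that none of them fails.

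**Depth $n>1$.** We show that $\|\Delta\|\le D$ is preserved. It holds initially by hypothesis, and the loop ends with $D\le\varepsilon$.

If $\psi\le10^{-5}$, Lemma 5(a) and Fact 2 bound the new error by $D/2$.

Suppose $\psi>10^{-5}$. By Lemma 6, the grid point nearest to $\langle u,\Delta\rangle$ wins all of its contests. So an undefeated point exists, and every undefeated point lies within $h$ of that one. Thus, for every collected $u$,
$$|\gamma_u-\langle u,\Delta\rangle|\le h+h'\le\rho D/4 .$$
For the chosen $u$,
$$\|\Delta-\gamma_uu\|^2=\|\Delta\|^2-\langle u,\Delta\rangle^2+(\gamma_u-\langle u,\Delta\rangle)^2 .$$

- If $\|\Delta\|<D/2$, this is at most $(1/4+\rho^2/16)D^2$. The same bound holds if $c$ is returned unchanged.
- If $\|\Delta\|\ge D/2$, Lemma 5(b) succeeds in at least one of the $\ell$ runs. Then $|\gamma_u|\ge3\rho D/4$ and $|\langle u,\Delta\rangle|\ge\rho D/2$. The new squared error is at most $(1-3\rho^2/16)D^2$.

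In every case, the new error is at most $(1-\rho^2/16)D$.

**Depth $n=1$.** This is the usual trimmed mean argument. Split the coordinates into $\lceil d/k\rceil$ blocks, and read each for $N_0=\lceil2\log(12d)/(\psi\beta)^2\rceil$ iterations. Let $\psi'=\psi(1+\beta/2)$, $N_1=bN_0$ and $o=\lfloor\psi'N_1\rfloor$. In each coordinate, discard the $o$ smallest and $o$ largest values and average the rest. The estimate $c$ is the central point of $\ell$ such vectors.

By Azuma–Hoeffding, with probability at least $11/12$ no block has more than $o$ replaced rows. In that case the $i$-th smallest received value lies between the clean values of ranks $i-o$ and $i+o$. So the trimmed mean lies between the averages of the $N_1-2o$ smallest and the $N_1-2o$ largest clean values.

By Cauchy–Schwarz, the squared distance of either average from the clean sample mean is at most $2o/(N_1-2o)\le6\kappa$ times the clean sample variance. Summing over coordinates, the squared error is bounded by a random variable of mean at most $12\kappa\tau+2\tau/N_0\le14\kappa\tau$.

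The squared error is thus at most $56\kappa\tau$ with probability at least $2/3$. Fact 2 gives $\|c-\nabla f(x)\|^2\le504\kappa\tau\le\varepsilon^2$. ∎

## I Proofs of Theorems 1 and 2

Work on the event of Lemma 7. Consider an epoch with $f(x)\le f(x_0)$. Write $g=\nabla f(x)$, and let $x^+$ be the next point. Smoothness gives $\|g\|^2\le2L(f(x)-f^*)\le2LR_0$, so $\|c-g\|\le\varepsilon$.

If no step is taken, then $\|g\|\le3\varepsilon$. If a step is taken, then $\|g\|\ge\varepsilon$ and
$$f(x^+)\le f(x)-\frac{\|g\|^2-\|c-g\|^2}{2L}.$$
In both cases,
$$f(x^+)\le f(x)-\frac{(\|g\|^2-9\varepsilon^2)_+}{2L}. \tag{15}$$
By induction, (15) holds for all completed epochs.

Sum (15) over these epochs, and use $\|g\|^2\le2L(f(x)-f^*)$ for a last, unfinished one. The sum of $(\|g\|^2-9\varepsilon^2)_+$ over all epochs is then at most $2LR_0$. Each epoch has at most $H$ iterations, which proves Theorem 1.

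Under PLC, (15) gives
$$f(x^+)-f^*\le(1-\mu/L)(f(x)-f^*)+\frac{9\varepsilon^2}{2L}.$$
Unrolling this over $\lfloor T/H\rfloor$ epochs proves Theorem 2. ∎

## J Proof of Theorem 3

Take $x_0=0$ and $f(x)=\frac L2\|x\|^2-\langle w,x\rangle$. Clean rows are $Lx-X$, where the vectors $X$ are i.i.d. with mean $w$. The adversary replaces each $X$ independently with probability $\psi$. Reading an entry of a row amounts to reading that entry of $X$. We will have $\|w\|^2\le\kappa\tau$, so Assumption 2 holds.

Suppose two instances with means $w_0,w_1$ give transcripts within total variation distance $1/20$. Since $\nabla f(\hat x)=L\hat x-w$, on one of them
$$\|\nabla f(\hat x)\|\ge\|w_0-w_1\|/2\quad\text{with probability at least }0.45. \tag{16}$$

**The term $\kappa\lambda$.** This part is standard (cf. [3, 6]). Use a single coordinate. Take clean laws $(\beta\delta_0+\psi\delta_{\pm a})/(1-\psi)$, with outliers at $\mp a$. The two observed laws coincide. Choose $a$ so that the clean variance is $\lambda$. The means are then $\pm\sqrt{\kappa\lambda}$, and (16) applies.

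We now prove the term in $\tau$.

**Matching moments.** Set
$$\gamma=\min\{1-\psi,2\beta\},\qquad \theta=1-\frac\beta\gamma\in\Big(0,\frac12\Big],\qquad A=\frac q{12k},\qquad p=\frac{\theta A}{q^2}=\frac{\theta}{12kq}.$$
Consider polynomials of degree at most $q$, with the supremum norm on $[0,A]$. By Fact 3, the functional $P\mapsto P(p)-P(0)$ has norm at most $2\theta$.

By the Hahn–Banach and Riesz theorems, it is represented by a signed measure on $[0,A]$ of variation norm at most $2\theta$ and total mass zero. Add the same measure to its positive and negative parts, so that each has mass $\theta$. We obtain probability measures $P_0,P_1$ on $[0,A]$ such that
$$\varsigma=\delta_p+\theta P_1-\delta_0-\theta P_0$$
annihilates all polynomials of degree at most $q$. Its variation norm is at most $3$.

**The two instances.** Let $a^2=(1-\psi)\tau/(d\gamma p)$. Let $Q_t$ be the law of $a$ times a vector of $d$ independent Bernoulli$(t)$ entries, and write $Q_P=\int Q_t\,dP(t)$. Put $w=ap\,(1,\dots,1)$ and $\gamma'=1-\psi-\gamma\ge0$. The observed laws are the sums of the following parts.

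| | Clean part (mass $1-\psi$) | Outliers (mass $\gamma\theta+\gamma'=\psi$) |
|---|---|---|
| Instance 0 | $\gamma Q_0+\gamma'\delta_0$ | $\gamma\theta Q_{P_0}+\gamma'\delta_w$ |
| Instance 1 | $\gamma Q_p+\gamma'\delta_w$ | $\gamma\theta Q_{P_1}+\gamma'\delta_0$ |

In instance 0, the clean vector is zero. In instance 1, it has mean $w$ and covariance $(1-p)(\tau/d)I$. Since $\tau\le d\lambda$, both satisfy Assumption 1.

Checking $\psi\le1/3$ and $\psi\ge1/3$ separately gives $\kappa/4\le(1-\psi)\theta/\gamma\le\kappa$. Hence
$$\frac{\kappa\tau}{48kq}\le\|w\|^2=\frac{(1-\psi)\theta}{\gamma}\cdot\frac{\tau}{12kq}\le\kappa\tau. \tag{17}$$

**Indistinguishability.** The observed vectors are independent, and each has exchangeable entries. So we may answer the $i$-th new query to a row with its $i$-th entry, without changing the law of the transcript. It suffices to compare the first $k$ entries.

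The two observed laws differ by $\gamma\int Q_t\,d\varsigma(t)$. On $k$ entries,
$$Q_t=(\delta_0+t(\delta_a-\delta_0))^{\otimes k}.$$
The coefficient of $t^j$ here has variation norm at most $\binom kj2^j$. The terms with $j\le q$ integrate to zero against $\varsigma$. So the difference vanishes if $q=k$. Otherwise its variation norm is at most
$$3\sum_{j>q}\binom kj(2A)^j\le3\sum_{j>q}\Big(\frac{2ekA}{j}\Big)^j\le3\cdot2^{-q}\le\frac1{10bT}.$$
Total variation distance is half the variation norm. Over $bT$ rows, it is therefore at most $1/20$. Now (16) and (17) give the bound $\kappa\tau/(192kq)$.

**A hard cap.** Run the construction with $\psi'=\psi(1-\beta/2)$, for which $\psi'/(1-2\psi')\ge\kappa/3$. Stop corrupting whenever the cap would be exceeded. By the Chernoff bound, this ever happens with probability at most $Te^{-\psi\beta^2b/8}\le1/20$. ∎

## K Proof of Corollary 1

Since $T\ge2b$, we have $kq=O(K)$. The lower bound follows from Theorem 3.

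For the upper bound, take $\delta=1/10$ and $M=d^3$.

- If $K\ge1024C_0/\beta$, take $n=\lfloor\sqrt K/16\rfloor$. Then $K/1024\le n^2\le k^2/256$, so $n$ is admissible. Also $e^{64n^2/k}\le T^{1/4}$.
- Otherwise, for $C\ge1024C_0$, we must have $\psi\le0.49$. Then $K=O(1)$, and we take $n=1$.

In both cases $\varepsilon^2=O(\kappa(\lambda+\tau/K))$ and $H=\tilde O(d^{11}T^{1/4}/(\psi\beta)^2)$. For large enough $C$, the hypothesis on $T$ gives $LR_0H/T\le\kappa\lambda$.

Output a uniformly random iterate. Theorem 1 and Markov's inequality give $\|\nabla f(\hat x)\|^2=O(\kappa(\lambda+\tau/K))$ with probability at least $2/3$. ∎
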